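# Static Backstepping Cascades for Fixed-Time Consensus on Directed Graphs: A Maximum Principle and the Role of the Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

The actor-critic consensus controller of Delshad and Babazadeh is built on a cascade of static loops, each containing a cube root and a cube. This paper asks what the cascade achieves without learning, and whether the same exponents can be used in every loop. For integrator followers of order at least three, repeating the fractional exponent makes consensus unstable for all gains, with or without learning, already with one follower. For order two, the same happens on a weakly pinned directed triangle. If instead the exponents $p_j<1<q_j$ satisfy $p_{j+1}\le2-1/p_j$ and $q_{j+1}\ge2-1/q_j$, one set of gains gives exact fixed-time consensus with a constant leader on every leader-rooted digraph, of any size. These inequalities are necessary if every block of consecutive loops is to have this property, and in particular for order two. The proof rests on a comparison principle, which also confines each output to the range of its recent reference values. With the original exponents, a suitably tuned cascade still gives global practical fixed-time tracking, under known bounds on the leader's speed and on the growth of the uncertainties.

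**Keywords:** Multi-agent Systems, Fixed-time Consensus, Backstepping Control, Comparison Principle, Directed Graphs

## 1. Introduction

Fixed-time stability [2] bounds the settling time independently of the initial state. For a scalar error, it is obtained by feeding back one power below one and one power above one. In [1], this device is repeated at every backstepping step for strict-feedback agents, with powers $1/3$ and $3$. The derivatives of the virtual controls are left to neural estimators, so what remains without the networks is a cascade of static loops that needs only outputs from the neighbors. The analysis in [1] assumes bounded approximation errors and concerns convergence to a neighborhood of consensus. It does not determine what the cascade itself can do.

Exact convergence of high-order networks is usually obtained with additional structure. In [3] and, for general digraphs, [4], the agents run distributed fixed-time observers. These can track moving leaders, but internal estimates must be communicated. The recent framework [5] treats arbitrary order, with finite-time guarantees and applications on undirected graphs. The method in [6] uses time-varying gains. Among output-based designs, [7] uses a cyclic small-gain argument without a fixed-time guarantee, while [8] confines the errors to time-varying performance envelopes.

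For a single integrator chain, nested homogeneous feedback is classical [9], [10], and homogeneity in the bi-limit gives uniform settling times [11]. The homogeneous exponents are the equality cases of the conditions found here. Nonovershooting homogeneous stabilizers are constructed in [12], for a constant set point and initial states in an invariant cone. A network with cycles requires more, because each agent's reference varies in time and depends on its own output.

The contributions are as follows.

- A one-sided comparison principle is proved for cascades of any order, with arbitrary initial states and references of arbitrary speed. For unperturbed chains it gives a maximum principle with finite memory (Theorem 1).
- Exact fixed-time consensus with a constant leader is obtained on all leader-rooted digraphs by one continuous, static, time-invariant law. Each follower uses its own state and one relative output (Theorem 2). To the author's knowledge, no earlier protocol of arbitrary order has these properties together. The settling-time bound is sharp on directed rings, up to a factor that can be made arbitrarily close to one.
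- The exponents of [1] are shown to allow global practical convergence without learning, but to exclude stability of exact consensus on explicit graphs, even with learning (Theorems 2 and 3).
- The exponents for which all blocks of consecutive loops can work on all leader-rooted digraphs are characterized (Corollary 1).

## 2. Preliminaries

### 2.1. Fixed-time Stability

Write $\lceil s\rfloor^r=|s|^r\operatorname{sign}s$, componentwise for vectors. Solutions are understood in the sense of Carathéodory, and uniqueness is not assumed.

**Definition 1** ([2]). An equilibrium is *fixed-time stable* if it is Lyapunov stable and there is $T<\infty$ such that every maximal solution exists on $[0,\infty)$ and equals the equilibrium for $t\ge T$.

**Lemma 1.** Let $0<p\le1\le q$. Let $\phi$ be odd and continuous, and let it be positive and $C^1$ on $(0,\infty)$ with $p\le s\phi'(s)/\phi(s)\le q$. Then
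$$\lambda^p\phi(s)\le\phi(\lambda s)\le\lambda^q\phi(s)\qquad(\lambda\ge1,\ s>0).\tag{1}$$
Moreover, for $|w|\le B$ and $0\le\omega\le1$,
$$\phi(w+\omega B)-\phi(w)\le\Omega(\omega)\phi(B),\qquad\Omega(\omega)=2^{q+1}(q/p)\,\omega^p.\tag{2}$$

**Proof.** See Appendix A.

### 2.2. Topology of the communication graph

Follower $i\in\{1,\dots,N\}$ gives weight $a_{il}\ge0$ to follower $l$ and weight $b_i\ge0$ to the leader. Let $g_i=b_i+\sum_la_{il}$.

**Assumption 1.** The graph contains a directed spanning tree rooted at the leader.

**Lemma 2.** Under Assumption 1, there are numbers $h_i\ge1$ with
$$h_i=1+\sum_l\frac{a_{il}}{g_i}h_l.\tag{3}$$

**Proof.** Consider the random walk that moves from $i$ to $l$ with probability $a_{il}/g_i$, and to the leader with probability $b_i/g_i$. From every node it reaches the leader within $N$ steps with positive probability. Its mean hitting times $h_i$ are therefore finite, and conditioning on the first step gives (3). ∎

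Set $H=\max_ih_i$.

## 3. Problem Formulation

The followers have order $n\ge2$ and dynamics
$$\dot x_{ij}=x_{i,j+1}+f_{ij}(t,x_{i1},\dots,x_{ij}),\quad 1\le j\le n,\qquad x_{i,n+1}=u_i,\quad y_i=x_{i1}.\tag{4}$$
The unknown terms $f_{ij}$ include disturbances. They are measurable in $t$ and continuous in the state. The leader enters only through its Lipschitz output $y_0$. Fix exponents $0<p_j<1<q_j$.

**Assumption 2.** There are known constants $D,F\ge0$ such that $|\dot y_0|\le D$ and
$$|f_{ij}|\le D+F(\chi_{ij}+\chi_{ij}^{q_j}),\qquad\chi_{ij}=\frac{|y_i-y_0|}{h_i}+\sum_{l=2}^j|x_{il}|.\tag{5}$$

If the bound on $f_{ij}$ is uniform in $y_i$, as in all examples of [1], then $D$ and $F$ can be chosen without knowledge of the graph. Otherwise, choosing $F$ requires a bound on $H$.

For constant $y_0$, the *consensus state* is given by $y_i=y_0$ and $x_{ij}=0$ for $j\ge2$. The objective is to make this state fixed-time stable when $D=0$, and to reach a prescribed neighborhood of the leader in fixed time otherwise.

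## 4. Distributed Control Design

Define the reference $v_i$ and the loop functions $\phi_j$ by
$$v_i=\frac{b_iy_0+\sum_la_{il}y_l}{g_i},\qquad\phi_j(s)=k_js+k_{p,j}\lceil s\rfloor^{p_j}+k_{q,j}\lceil s\rfloor^{q_j},$$
where $k_j\ge0$ and $k_{p,j},k_{q,j}>0$. The protocol is
$$z_{i1}=y_i-v_i,\qquad z_{i,j+1}=x_{i,j+1}+\phi_j(z_{ij}),\qquad u_i=-\phi_n(z_{in}).\tag{6}$$
The conditions on the exponents are, for $1\le j<n$,
$$p_{j+1}\le2-1/p_j,\tag{7}$$
$$q_{j+1}\ge2-1/q_j.\tag{8}$$
Since $s+1/s>2$ for positive $s\ne1$, repeated exponents always satisfy (8) and never satisfy (7).

Fix an accuracy $a_*\ge0$. Two cases are considered.

- **Exact case:** $a_*=0$, $D=0$, and both (7) and (8) hold.
- **Practical case:** $a_*>0$ and (8) holds.

Let $A_1(a)=a$ and $A_{j+1}=\phi_j\circ A_j$. The quantity $\tau_j(a)=A_j(a)/A_{j+1}(a)$ is the time scale of loop $j$ when the output error has size $a$. Lemma 1 applies to every $\phi_j$ with $p=\min p_j$ and $q=\max q_j$. With $P=p^n$ and $Q=q^n$, it gives
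$$\lambda^PA_j(a)\le A_j(\lambda a)\le\lambda^QA_j(a)\qquad(\lambda\ge1,\ a>0,\ j\le n+1).\tag{9}$$
The gains are selected recursively, using a constant $\varepsilon>0$ specified in Lemma 3.

### 4.1. Step 1

Multiply $\phi_1$ by a constant large enough that
$$D+F(a+a^{q_1})\le\varepsilon\phi_1(a)\qquad(a>a_*).\tag{10}$$
This is possible because $a\le a^{p_1}+a^{q_1}$, and either $D=0$ or $a_*>0$.

### 4.2. Steps $j=2,\dots,n$

With $\phi_1,\dots,\phi_{j-1}$ fixed, let $X_j=a+2\sum_{l=2}^jA_l(a)$. Multiply $\phi_j$ by a constant large enough that, for all $a>a_*$,
$$\tau_j(a)\le\varepsilon\tau_{j-1}(a),\tag{11}$$
$$D+F(X_j+X_j^{q_j})\le\varepsilon A_{j+1}(a).\tag{12}$$
Each $\phi_l(s)/s$ has a positive lower bound, so $X_j/A_j(a)$ is bounded. Thus (12) can be met as in Step 1. For (11), put $s=A_{j-1}(a)$. Then
$$\frac{\tau_j(a)}{\tau_{j-1}(a)}=\frac{\phi_{j-1}(s)^2}{s\,\phi_j(\phi_{j-1}(s))}.\tag{13}$$
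This ratio has order $s^{2q_{j-1}-1-q_{j-1}q_j}$ at infinity and $s^{2p_{j-1}-1-p_{j-1}p_j}$ at zero. It is therefore bounded on $a>a_*$ in both cases, and it is inversely proportional to the multiplier of $\phi_j$.

Now consider one agent (4), (6), drop the index $i$, and let $v$ be any continuous reference. Given Lipschitz functions $M$ and $R>0$, define
$$w_1=M-x_1,\quad w_{j+1}=\phi_j(w_j)-x_{j+1},\qquad\rho_0=R,\quad\rho_j=\max\{\rho_{j-1},A_j^{-1}(w_j)\}.$$

**Lemma 3** (Comparison principle). For each $\eta\in(0,1/2)$ there is $\varepsilon\in(0,\eta)$, depending only on $n,p,q,\eta$, with the following property. Suppose that a solution on $[0,t_1]$ satisfies:

1. $v\le M$, and $|\dot M|+|\dot R|\le(1-\eta)\phi_1(R)$ almost everywhere;
2. $z_j(0)\le\varepsilon A_j(R(0))$ for $1\le j\le n$;
3. (11) holds for $2\le j\le n$ and $a\ge\min R$;
4. for each $j$ and almost every $t$, $f_j\le\varepsilon A_{j+1}(a)$ whenever $a\ge R$, $|x_1-M|\le a$, and $|x_l|\le2A_l(a)$ for $2\le l\le j$.

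Then, on $[0,t_1]$,
$$x_1<M+R,\qquad x_{j+1}\le(1+\eta)A_{j+1}(\rho_j)\quad(1\le j\le n).\tag{14}$$

**Proof.** See Appendix B.

The lemma requires neither a lower bound on $v$ nor a bound on its speed. Since the $\phi_j$ are odd, it also applies to $(-x,-v,-f)$. From now on, $\eta$ and $\varepsilon$ are fixed as in Lemma 3.

## 5. Fixed-time Consensus Analysis

### 5.1. Convergence

**Theorem 1** (Maximum principle). Consider one agent with $f_j=0$, and let (11) hold for all $a>0$ and $2\le j\le n$. Put $T_1=(1-\eta)^{-1}\int_0^\infty ds/\phi_1(s)$. For every continuous reference and every solution on $[0,t]$ with $t\ge T_1$,
$$\min_{[t-T_1,\,t]}v\le x_1(t)\le\max_{[t-T_1,\,t]}v.$$

**Proof.** Apply Lemma 3 on $[t-T_1,t]$, with $M$ equal to the maximum above. Start $R$ high enough for condition 2. Let $\dot R=-(1-\eta)\phi_1(R)$ until $R$ reaches a given $\underline R>0$, and keep it constant afterwards. This takes less than $T_1$, so $x_1(t)<M+\underline R$. Let $\underline R\to0$. The lower bound is symmetric. ∎

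For linear loops, the transfer function is $1/(1+\tau_1s+\tau_1\tau_2s^2+\cdots)$, and its poles are real when $\tau_j\le\tau_{j-1}/4$ by Hutchinson's theorem [13]. The output is then asymptotically a weighted average of past references. Theorem 1 is a nonlinear counterpart with finite memory.

**Theorem 2.** In either the exact or the practical case, choose gains satisfying (10)–(12). They can be chosen from $n$, the exponents, $D$, $F$, $a_*$ and $\eta$ alone. For every network satisfying Assumptions 1 and 2, all maximal solutions of (4), (6) exist on $[0,\infty)$ and satisfy
$$|y_i(t)-y_0(t)|\le h_ia_*\qquad\text{for }t\ge T=\frac{H}{1-2\eta}\int_{a_*}^\infty\frac{ds}{\phi_1(s)}.\tag{15}$$
In the exact case, the consensus state is fixed-time stable, with settling time at most
$$T\le\frac{H}{1-2\eta}\left(\frac1{k_{p,1}(1-p_1)}+\frac1{k_{q,1}(q_1-1)}\right).$$

**Proof.** Fix a solution and $\underline R>a_*$. Choose $R_0\ge\underline R$ such that
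$$|y_i(0)-y_0(0)|<R_0,\qquad|z_{ij}(0)|\le\varepsilon A_j(R_0)\quad\text{for all }i,j.\tag{16}$$
Let $R(0)=R_0$ and $\dot R=-(1-2\eta)\phi_1(R)/H$ until $R=\underline R$, and keep $R$ constant afterwards. Then $R=\underline R$ for $t\ge T$.

Suppose that $|y_l-y_0|\le h_lR$ for all $l$ on $[0,t_1]$. By (3),
$$|v_i-y_0|\le(h_i-1)R.$$
Apply Lemma 3 to $\pm x_i$ with $M^\pm=\pm y_0+(h_i-1)R$. Condition 1 holds because (10) gives
$$|\dot M^\pm|+|\dot R|\le D+h_i|\dot R|\le(1-\eta)\phi_1(R).$$
Conditions 2 and 3 follow from (16) and (11). In condition 4, the premises give $|y_i-y_0|\le h_ia$. Hence $\chi_{i1}\le a$ and $\chi_{ij}\le X_j$, and the condition follows from (5), (10) and (12).

Therefore $|y_i-y_0|<h_iR$ on $[0,t_1]$. These inequalities are strict initially, so there is no first time at which one becomes an equality. They hold as long as the solution exists.

Next, $\rho_1^\pm\le2HR$. If both $\rho_j^\pm\le\beta$, then (14) gives $|x_{i,j+1}|\le2A_{j+1}(\beta)$. Thus $w_{j+1}^\pm\le3A_{j+1}(\beta)$, and $\rho_{j+1}^\pm\le3^{1/P}\beta$ by (9). Induction yields
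$$|x_{ij}|\le2A_j\big(2\cdot3^{n/P}HR\big),\qquad2\le j\le n+1.\tag{17}$$
The solution is therefore global, and letting $\underline R\downarrow a_*$ proves (15).

In the exact case, (17) also gives $x_{ij}=0$ for $j\ge2$ and $t\ge T$. For any $R_0=\underline R>0$, condition (16) holds on a neighborhood of the consensus state, so the same bounds prove Lyapunov stability. Splitting the integral at $s=1$ gives the last estimate. ∎

### 5.2. Instability and necessity

In this subsection, $f_{ij}=0$, $y_0=0$, and the gains are arbitrary. The counterexamples have $g_i=1$. In that case, the full controller of [1] replaces $\phi_j(z_{ij})$ in (6) by $\phi_j(z_{ij})+\Delta_{ij}$. With $z=z_{ij}$, $z_{i0}=0$ and other indices omitted,
$$\begin{aligned}
\Delta_{ij}&=z_{i,j-1}+\hat W_a^\top S+\hat\theta^\top\Phi+\hat d,\\
\dot{\hat W}_c&=-\Gamma_c\big[Sz+\sigma_cSS^\top\hat W_c+\ell_c(\hat W_c)\big],\\
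\dot{\hat W}_a&=-\Gamma_a\big[\sigma_aSS^\top(\hat W_a-\hat W_c)+\ell_a(\hat W_a-\hat W_c)\big],\\
\dot{\hat\theta}&=\Gamma_\theta\big[z\Phi-\ell_\theta(\hat\theta)\big],\qquad\dot{\hat d}=\Gamma_d\big[z-\ell_d(\hat d)\big].
\end{aligned}\tag{18}$$
Here $S$ and $\Phi$ are bounded continuous activations, each $\ell(w)$ has the form $\sigma\lceil w\rfloor^{1/3}+\sigma'\lceil w\rfloor^3$, and all coefficients are positive or positive definite.

Define
$$r_1=1,\quad r_{j+1}=p_jr_j,\quad\gamma=r_{n+1},\quad\nu=\frac{1-\gamma}n,\quad m_j=1-(j-1)\nu,$$
and consider the condition
$$r_j<m_j\qquad(2\le j\le n).\tag{19}$$
It says that $r_1,\dots,r_{n+1}$ lies strictly below its chord. It holds when all $p_j$ are equal, since a nonconstant positive geometric sequence is strictly convex. For $n=2$, it is the negation of (7).

**Lemma 4.** Assume (19), and use either (6) or its extension (18) with zero initial estimates. There is $c>0$ such that, for all $K,\delta>0$, some $\lambda_*>0$ has the following property. If $0<\lambda\le\lambda_*$ and $|x_{ij}|\le K\lambda^{m_j}$ on $[0,t]$ for all $i$ and $j\le n$, then the estimates are bounded on $[0,t]$ and
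$$\big|u_i(t)+c\lceil z_{i1}(t)\rfloor^\gamma\big|\le\delta\lambda^\gamma.$$
If instead $n=2$ and $q_2<2-1/q_1$, the same holds for (6) and all sufficiently large $\lambda$, with $\gamma=q_1q_2$, $m_1=1$ and $m_2=(1+\gamma)/2$.

**Proof.** See Appendix C.

Thus all derivative feedback disappears to leading order. For one follower, the limit is an Emden–Fowler equation. Its growing oscillations are known from the work of Astashova [14], to whom the idea of following successive zeros is credited here. A version that tolerates perturbations is needed. Let
$$\|\xi\|=\max_j|\xi_j|^{1/m_j},\qquad\Sigma=\{\xi\ne0:\ \xi_1=0,\ \xi_2,\dots,\xi_n\ge0\}.$$

**Lemma 5.** Let $n\ge3$, $c>0$ and $0<\gamma<1$. There is $K\ge1$ with the following property. Let $\xi(0)\in\Sigma$ and $\|\xi(0)\|=1$. Suppose that, as long as $\|\xi\|\le K$, the curve $\xi$ is defined and satisfies
$$\dot\xi_j=\xi_{j+1}\ \ (j<n),\qquad|\dot\xi_n+c\lceil\xi_1\rfloor^\gamma|\le1/K.$$
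Then there is $\bar t\in(0,K]$ such that $\|\xi\|\le K$ on $[0,\bar t]$, $\xi(\bar t)\in-\Sigma$, and $|\xi_2(\bar t)|\ge\xi_2(0)+1/K$.

**Proof.** See Appendix D.

Let $\mathcal T_b$ be the directed triangle with $a_{i,i+1}=1-b$ and $b_i=b$, where indices are taken modulo 3.

**Theorem 3.** Let $f_{ij}=0$ and $y_0=0$. The following statements hold for all gains, with $b>0$ small enough in terms of the exponents alone.

(a) If $n\ge3$ and (19) holds, the origin is unstable for a single follower with $b_1=1$.

(b) If $n=2$ and $p_2>2-1/p_1$, the origin is unstable on $\mathcal T_b$.

(c) If $n=2$ and $q_2<2-1/q_1$, some solutions of (4), (6) on $\mathcal T_b$ escape to infinity in finite time.

Statements (a) and (b) hold with or without (18). In both, there are solutions starting arbitrarily close to the origin that leave a fixed neighborhood within a fixed time.

**Proof.** *(a)* Take $K$ from Lemma 5 and set $K'=K^{1+1/m_2}$. Take $\lambda_*$ from Lemma 4 with the constants $K'$ and $1/K$. Start at $t_0=0$ from $x=(0,\lambda_0^{m_2},0,\dots,0)$ and zero estimates, with $\lambda_0>0$ arbitrarily small. Write
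$$\lambda_k=\|x(t_k)\|,\qquad\mu_k=|x_2(t_k)|^{1/m_2}\le\lambda_k.$$

Suppose that $x(t_k)\in(-1)^k\Sigma$ and $\|x\|\le K'\mu_k$ on $[0,t_k]$, as is true for $k=0$. If $\lambda_k\le\lambda_*$, Lemma 4 shows that
$$\xi_j(s)=(-1)^k\lambda_k^{-m_j}x_j(t_k+\lambda_k^\nu s)$$
satisfies the hypotheses of Lemma 5. This gives $t_{k+1}\le t_k+K\lambda_k^\nu$ with $x(t_{k+1})\in(-1)^{k+1}\Sigma$ and
$$\mu_{k+1}^{m_2}\ge\mu_k^{m_2}+\lambda_k^{m_2}/K.$$
On $[t_k,t_{k+1}]$ we have $\|x\|\le K\lambda_k\le K'\mu_{k+1}$, so the induction continues.

Hence $\mu_k$ grows geometrically until $\lambda_k>\lambda_*$. The elapsed time is at most $K\sum(K'\mu_k)^\nu$, summed over terms with $\mu_k\le\lambda_*$. This sum is bounded independently of $\lambda_0$.

*(b), (c)* Take $\gamma$ from the corresponding part of Lemma 4, and rescale time so that $c=1$. Put
$$m=\frac{1+\gamma}2,\quad\psi(s)=\lceil s\rfloor^\gamma,\quad d_i=y_i-y_{i+1},\quad E_i=\ddot y_i+\psi(d_i),\quad\varrho=\max\{|d|,|\dot d|^{1/m}\}.$$
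The constants $C,C_1,c_1,c_2,\kappa,\delta,K$ below depend only on $\gamma$.

First, $\sum_i\psi(d_i)d_{i+1}<0$ whenever $d\ne0$. Indeed, $\sum d_i=0$, so after a cyclic shift and a sign change $d=(\alpha,\beta,-\alpha-\beta)$ with $\alpha,\beta\ge0$. The sum is
$$\psi(\alpha)\beta-\psi(\beta)(\alpha+\beta)-\psi(\alpha+\beta)\alpha.$$
It is negative if exactly one of $\alpha,\beta$ vanishes. If both are positive, use $\psi(\alpha)\beta\le\max\{\alpha\psi(\alpha),\beta\psi(\beta)\}$.

Consider the Chetaev function
$$V=\sum_i\dot d_i(d_{i+1}-d_{i-1})+\kappa\sum_id_i\dot d_i,\qquad0<\kappa\le1.$$
Since $\ddot d_i=\psi(d_{i+1})-\psi(d_i)+E_i-E_{i+1}$,
$$\dot V\ge-3\sum_i\psi(d_i)d_{i+1}+\kappa|\dot d|^2-C\kappa|d|^{1+\gamma}-C|d|\max_i|E_i|.$$
By homogeneity, we can choose $\kappa,\delta\in(0,1)$ and $c_1>0$ so that $\dot V\ge c_1\varrho^{2m}$ whenever $\max|E_i|\le\delta\varrho^\gamma$. Also $V\le C_1\varrho^{1+m}$.

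Where $V>0$, define $\lambda=(V/C_1)^{1/(1+m)}\le\varrho$. As long as $\max|E_i|\le\delta\lambda^\gamma$,
$$\dot\lambda\ge c_2\lambda^m,\qquad\frac d{dt}\lambda^m\ge c_2\varrho^\gamma\ge\frac{c_2}2|\ddot y_i|.\tag{20}$$

Fix a state $(y^0,\dot y^0)$ with $\lambda=1$. One exists because $V>0$ when $\dot y=y$ and $d\ne0$. Start from $(\lambda_0y^0,\lambda_0^m\dot y^0)$ with zero estimates. While (20) holds, two integrations give
$$\max_{[0,t]}|y_i|\le K\lambda(t),\qquad\max_{[0,t]}|\dot y_i|\le K\lambda(t)^m.\tag{21}$$

Conversely, suppose that (21) holds with $2K$ in place of $K$. Since $z_{i1}=d_i+by_{i+1}$, uniform continuity and homogeneity give $|\psi(z_{i1})-\psi(d_i)|\le\delta\lambda^\gamma/2$ for $b$ small in terms of $\gamma$. Lemma 4 gives $|\ddot y_i+\psi(z_{i1})|\le\delta\lambda^\gamma/2$ while $\lambda$ is in its range of validity. Thus (20) holds. By continuity, (20) and (21) persist as long as $\lambda$ stays in that range.

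In case (b), $m<1$. For every small $\lambda_0$, the function $\lambda\le\varrho$ reaches $\lambda_*$ within time $\lambda_*^{1-m}/(c_2(1-m))$. In case (c), $m>1$. For large $\lambda_0$, the inequality $\dot\lambda\ge c_2\lambda^m$ persists and forces finite escape. ∎

Theorem 3 does not contradict the convergence to a neighborhood stated in [1]. It shows that no tuning upgrades that statement to fixed-time stability, even when the plant is known.

**Corollary 1.** The following are equivalent.

1. The exponents satisfy (7) and (8).
2. There are gains such that every block $\phi_j,\dots,\phi_k$, $j<k$, used in (6) for unperturbed followers of order $k-j+1$, makes consensus with a constant leader fixed-time stable on every graph satisfying Assumption 1.

**Proof.** Assume statement 1. Tune the cascade with $D=F=a_*=0$ and the smallest $\varepsilon$ given by Lemma 3 for the orders $2,\dots,n$. By (13), condition (11) involves only two adjacent functions, so every block inherits it. Theorem 2 gives statement 2. Conversely, if (7) or (8) fails at $j$, apply Theorem 3(b) or (c) to the block $\phi_j,\phi_{j+1}$. ∎

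## 6. Analytical Case Studies

**Example 1** (Choice of exponents). Let $n=3$ and $q_j=3$, with unperturbed followers and a constant leader. The choice $(p_1,p_2,p_3)=(\tfrac13,\tfrac13,\tfrac13)$ of [1] is unstable for one follower, whatever the gains. The choice $(\tfrac57,\tfrac35,\tfrac13)$ satisfies (7), so one tuning gives exact fixed-time consensus on all leader-rooted digraphs. For general $n$, one may take
$$p_j=\frac{2(n-j)+1}{2(n-j)+3},\qquad q_j=3.$$

**Example 2** (Sharpness of the settling time). Consider the exact case with $f_{ij}=0$, on a directed ring with $b_i=1/H$ and $a_{i,i+1}=1-1/H$. Then $h_i=H$. A synchronous solution obeys the single-agent cascade with $v=0$ and first loop function $\phi_1(\cdot/H)$. By (13), this cascade still satisfies (11).

Start at rest from $y=-Y<0$. Then all $z_j(0)<0$, so Lemma 3 applies with $M=0$ and any constant $R>0$. Letting $R\to0$ in (14) gives $y\le0$ and $\dot y\le(1+\eta)\phi_1(|y|/H)$. Letting $Y\to\infty$, the worst-case settling time $T_{\max}$ satisfies
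$$\frac H{1+\eta}\int_0^\infty\frac{ds}{\phi_1(s)}\le T_{\max}\le\frac H{1-2\eta}\int_0^\infty\frac{ds}{\phi_1(s)}.$$

**Example 3** (Moving leader). If $f_{ij}=0$ and $y_0=Dt$, then (3) shows that $y_i=y_0-h_i\phi_1^{-1}(D)$ is a solution. Thus the cascade cannot track a ramp exactly, and the factor $h_i$ in (15) is unavoidable.

## 7. Conclusion

A cascade of static power-law loops obeys a comparison principle when each loop is sufficiently faster than the preceding one at every amplitude. For a constant leader, this gives exact fixed-time consensus on all leader-rooted digraphs without observers or learning. Repeating a power above one is compatible with this separation, whereas repeating a power below one can destabilize consensus for all gains. The constant $\varepsilon$ in the proof is very conservative, and its best value is left open. For $n\ge3$, it is not claimed that (7) and (8) are necessary when only the full cascade is required to work.

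## Appendix A: Proof of Lemma 1

Integrating $p/s\le(\log\phi)'\le q/s$ gives (1). For $0<|s|\le2B$, it follows that
$$\phi'(s)\le q|s|^{p-1}(2B)^{-p}\phi(2B)\le q2^qB^{-p}|s|^{p-1}\phi(B).$$
The integral of $|s|^{p-1}$ over an interval of length $\omega B$ is at most $2(\omega B)^p/p$. This proves (2). ∎

## Appendix B: Proof of Lemma 3

**Constants.** Set
$$\delta_1=1,\quad\delta_2=\eta/4,\quad\delta_{j+1}=2^{-Q-2}(\delta_j/4)^q\ \ (2\le j\le n),\quad\Lambda=1/\delta_{n+1},$$
$$\kappa=2^{Q+1}\Lambda\varepsilon,\qquad\omega_1=2\kappa,\qquad\omega_{l+1}=\Omega(\omega_l)+\kappa.$$
Choose $\varepsilon$ so small that $\omega_l<\min\{2^P-1,\delta_{n+1}/2\}$ for all $l\le n$. In particular, $2^Q\varepsilon<\delta_{n+1}/2$.

**Reduction.** Since $v\le M$, monotonicity gives $w_j\ge-z_j$ for $j\le n$, and hence $w_{n+1}\ge0$. It suffices to prove
$$w_j>-\delta_jA_j(\rho_{j-1}),\qquad1\le j\le n+1,\tag{B-1}$$
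because (14) then follows from $x_{j+1}=\phi_j(w_j)-w_{j+1}$.

The inequality for $j=n+1$ always holds, and the others hold at $t=0$ by condition 2. Suppose that equality first occurs at $t^*>0$, for an index $j\le n$.

On $[0,t^*]$ we have $|w_l|\le A_l(\rho_l)$. Hence $|x_1-M|\le\rho_1$, and $|x_l|\le2A_l(\rho_l)$ for $l\ge2$. Condition 4 with $a=\rho_l$, together with the non-strict form of (B-1), gives almost everywhere
$$\dot x_l=\phi_l(w_l)-w_{l+1}+f_l\le\phi_l(w_l)+2\delta_{l+1}A_{l+1}(\rho_l)\le2A_{l+1}(\rho_l).\tag{B-2}$$

**Case $j=1$.** Near $t^*$ we have $w_1<0$, so $\rho_1=R$. By condition 1 and (B-2),
$$\frac d{dt}(w_1+R)\ge-(1-\eta/2)\phi_1(R)-\phi_1(w_1).$$
The right side is continuous and equals $\eta\phi_1(R)/2>0$ at $t^*$. Thus $w_1+R$ increases just before its first zero, a contradiction.

**Case $j\ge2$.** Put $a=\rho_{j-1}(t^*)$ and $s_0=\max\{0,t^*-\Lambda\tau_j(a)\}$. Let $t_0\in[s_0,t^*]$ be the smallest time such that $\rho_{j-1}\le2a$ on $[t_0,t^*]$.

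For $l<j$, condition 3 gives $\tau_j(a)\le\varepsilon\tau_l(a)$. By (9), (B-2) and condition 1, every $s\in[t_0,t^*]$ satisfies
$$x_l(t^*)-x_l(s)\le\kappa A_l(a),\qquad|M(s)-M(t^*)|+|R(s)-R(t^*)|\le\kappa a.$$
Since $|w_l(t^*)|\le A_l(a)$, induction with (2) gives
$$w_l(s)\le w_l(t^*)+\omega_lA_l(a)\qquad(l<j).$$
Consequently, $w_l(s)<2^PA_l(a)\le A_l(2a)$ and $R(s)<2a$. So $\rho_{j-1}(t_0)<2a$, and minimality forces $t_0=s_0$.

Let $\zeta(s)=x_j(s)-x_j(t^*)$. One more application of (2), with $w_j(t^*)=-\delta_jA_j(a)$ and $\omega_j<\delta_j/2$, gives
$$w_j(s)\le-\tfrac12\delta_jA_j(a)-\zeta(s)\qquad\text{on }[t_0,t^*].\tag{B-3}$$
Wherever $\zeta>-\delta_jA_j(a)/4$, we therefore have $w_j\le-\delta_jA_j(a)/4$ and $\rho_j=\rho_{j-1}\le2a$. At almost all such times, (1), (9) and (B-2) give
$$\dot\zeta\le\big[-(\delta_j/4)^q+2^{Q+1}\delta_{j+1}\big]A_{j+1}(a)=-2^{Q+1}\delta_{j+1}A_{j+1}(a).\tag{B-4}$$
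Since $\zeta(t^*)=0$, continuation backwards in time shows that $\zeta\ge0$ and that (B-4) holds almost everywhere on $[t_0,t^*]$.

If $t_0=0$, then $R(0)\le2a$, and condition 2 gives
$$w_j(0)\ge-2^Q\varepsilon A_j(a)>-\tfrac12\delta_jA_j(a).$$
This contradicts (B-3).

If $t_0>0$, the interval has length $\Lambda\tau_j(a)$, and (B-4) gives $\zeta(t_0)\ge2^{Q+1}A_j(a)$. By (B-3),
$$w_j(t_0)<-A_j(2a)\le-\delta_jA_j(\rho_{j-1}(t_0)).$$
This contradicts the choice of $t^*$. ∎

## Appendix C: Proof of Lemma 4

First consider (18), and suppose that $|z|\le Z\le1$ on $[0,t]$. For $w\in\{\hat W_c,\hat\theta,\hat d\}$,
$$\frac d{ds}\,\tfrac12w^\top\Gamma^{-1}w\le CZ|w|-\sigma|w|^{4/3}.$$
Since $w(0)=0$, it follows that $|w|=O(Z^3)$, uniformly in $t$.

For the actor, use the scalar inequality
$$\alpha\lceil\alpha-\beta\rfloor^r\ge2^{-r}|\alpha|^{1+r}-C_r|\beta|^{1+r}.$$
It is a form of Lemmas 4 and 5 of [1], and follows by separating the cases $|\alpha|\ge2|\beta|$ and $|\alpha|<2|\beta|$. Also,
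$$-(S^\top\hat W_a)\,S^\top(\hat W_a-\hat W_c)\le\tfrac14(S^\top\hat W_c)^2.$$
Therefore
$$\frac d{ds}\,\tfrac12\hat W_a^\top\Gamma_a^{-1}\hat W_a\le CZ^4-C^{-1}|\hat W_a|^{4/3},$$
so $|\hat W_a|=O(Z^3)$ as well.

We now show by induction that, uniformly on $[0,t]$ and over all solutions satisfying the hypothesis,
$$\lambda^{-r_j}z_{ij}=c_j\lceil z_{i1}/\lambda\rfloor^{r_j}+o(1)\qquad(\lambda\to0),$$
where $c_1=1$ and $c_{j+1}=k_{p,j}c_j^{p_j}$. The case $j=1$ is an identity, and $|z_{i1}|\le2K\lambda$.

For the induction step, $\lambda^{-r_{j+1}}\phi_j(\lambda^{r_j}s)\to k_{p,j}\lceil s\rfloor^{p_j}$ uniformly for bounded $s$. The estimates above and the strict decrease of $r_j$ give $\Delta_{ij}=o(\lambda^{r_{j+1}})$. For $j<n$, condition (19) gives $x_{i,j+1}=o(\lambda^{r_{j+1}})$. This completes the induction. Applying the same step to $-u_i=\phi_n(z_{in})+\Delta_{in}$ proves the claim with $c=c_{n+1}$.

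In the last case of the lemma, $m_2<q_1$, so $x_{i2}=o(\lambda^{q_1})$ as $\lambda\to\infty$. The same two steps apply with $q_j$ and $k_{q,j}$ in place of $p_j$ and $k_{p,j}$. ∎

## Appendix D: Proof of Lemma 5

First let $\xi$ solve $\xi_1^{(n)}=-c\lceil\xi_1\rfloor^\gamma$ on $[0,\infty)$, with $\xi(0)\in\Sigma$. By Taylor's formula, $\xi_1>0$ for small $t>0$.

There is a first positive zero $\bar t$ of $\xi_1$. Otherwise, $\xi_n$ is strictly decreasing. If it becomes negative, then $\xi_1\to-\infty$. If it does not, then $\xi_1$ is nondecreasing, which forces $\xi_n\to-\infty$. Both alternatives are contradictory.

Put $\xi_{n+1}=\dot\xi_n$ and $G_j=(n-j)\xi_j-t\xi_{j+1}$. Then $\dot G_j=G_{j+1}$ for $j<n$, $G_j(0)\ge0$, and $G_n>0$ on $(0,\bar t)$. Hence $G_j>G_j(0)\ge0$ on $(0,\bar t]$ for $j<n$. Since $\xi_1(\bar t)=0$, these inequalities successively give $\xi_2(\bar t),\dots,\xi_n(\bar t)<0$. Since $n\ge3$,
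$$-\bar t\,\xi_2(\bar t)=G_1(\bar t)=\int_0^{\bar t}G_2\,dt>\bar t\,(n-2)\,\xi_2(0).$$
Thus $|\xi_2(\bar t)|>\xi_2(0)$.

Suppose that the lemma fails, and take counterexamples with $K\to\infty$. They satisfy $|\dot\xi|\le C(1+|\xi|)$ while $\|\xi\|\le K$. By Gronwall's inequality, on every bounded interval they are eventually defined, uniformly bounded and equicontinuous. A subsequence converges locally uniformly to a solution of the kind just considered.

The first component of the limit changes sign at $\bar t$, so the approximating curves have zeros tending to $\bar t$. All the strict inequalities at $\bar t$ persist at these zeros with a fixed margin. For large $K$, the curves therefore satisfy the conclusion of the lemma, a contradiction. ∎
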